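\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\PC}{\overline{\mathfrak{P}}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\F}{{}_{0}F_{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\title{\Large\textbf{On the existence of the noncentral generalised Wishart distribution on symmetric cones}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noncentral generalised Wishart distribution is constructed on every irreducible symmetric cone of rank $m\geq2$, including the exceptional cone of $3\times3$ octonion matrices, with real degrees of freedom $n>0$. Let $\beta$ be the Peirce constant of the cone and $k$ the rank of the noncentrality. The family exists for all radial laws and all scale parameters, singular ones included, if and only if $n\in\{1,\dots,m-1\}\cup(m-1,\infty)$ and $n\geq k-1+1/\beta$. In this range, and for nonsingular scale, the density is found for every measurable generator. For integer $n\geq k\geq1$, and for real $n\geq m+k-2+1/\beta$ with $k\geq1$, the construction extends to left-spherical laws. This gives a positive product formula for the Bessel functions of the exceptional cone whose index is $12$, $16$ or at least $33/2$.
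\end{abstract}

\section{Introduction}\label{sec1}

Let $X$ be an $n\times m$ elliptically contoured matrix with location $\mu$, scale matrices $\Theta$ and $\Sigma$, and generator $h$. The law of $S=X^{*}\Theta^{-1}X$ is called the noncentral generalised Wishart distribution. In the real case it has been studied by \citet{ck:84} for $m=1$, by \citet{tfd:89}, and by \citet{dggj:06}, who allow singular matrices. \citet[Theorem 3.1]{dggj:10} give its density as one series of Jack polynomials for the division algebras of real dimension $\beta=1,2,4,8$. They assume that $n\geq m$ is an integer, that $\Sigma$ is nonsingular and that $h$ has a power series expansion, and they caution that octonion results are often only conjectural.

For $\beta=8$ and $m=3$ the matrix model does fail, as observed by \citet{f:17}. If the first row of $X$ consists of the Cayley--Dickson units $(i,j,\ell)$ and the other rows vanish, then $X^{*}X$ has determinant $-4$. So for a normal $X$, the matrix $X^{*}X$ has a negative eigenvalue with positive probability. There is no matrix model for noninteger $n$ either. In both situations the first question is whether the distribution exists at all.

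For the normal generator this question is well studied. The central case is the theorem of \citet{g:75}. The real noncentral case was settled by \citet{lm:11} and \citet{gmm:18}, and \citet{m:19} proved the corresponding necessary conditions on all symmetric cones. We know of no such result for elliptical laws. Here we prove that, for a noncentrality of rank $k$ in a cone of rank $m$, the generalised Wishart family exists for every scale parameter, singular or not, if and only if
\begin{equation}\label{main}
 n\in\{1,\dots,m-1\}\cup(m-1,\infty)\qquad\text{and}\qquad n\geq k-1+\frac1\beta .
\end{equation}
The family is defined, uniquely, by asking that it respect mixtures of radial laws and reduce to the Wishart distribution in the normal case (Definition \ref{def}). The threshold in (\ref{main}) differs from the normal one. For real matrices and $k=m$ it is $n\geq m$, whereas the normal law exists for $n\geq m-1$.

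The work closest to our methods is that of R\"osler. We use her positivity theorem for the Dunkl kernel \citep{r:99}, and the idea of deriving positive spherical means from it is taken from \citet{r:03}. That paper in essence covers the eigenvalues of $S$ when $\Sigma$ is the identity and $n\geq m-1+1/\beta$. In \citet{r:07} she constructs Bessel convolutions on the real, complex and quaternion cones, starting from the matrix model. Our treatment of left-spherical laws uses no matrix model, and so reaches the exceptional cone.

Section \ref{sec2} collects the algebra and the integrals that we need. Section \ref{sec3} proves the existence theorem and finds the density for an arbitrary generator, with the series of \citet{dggj:10} as a corollary. Section \ref{sec4} treats left-spherical laws and the product formula, and Section \ref{sec5} gives the joint density of the eigenvalues.

\section{Preliminary results}\label{sec2}

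\subsection{Notation and symmetric cones}\label{sec21}

Our reference is \citet[Chapters II--IV]{fk:94}. Let $V$ be a simple Euclidean Jordan algebra of rank $m\geq2$, with Peirce constant $\beta\geq1$, unit $e$, determinant $|x|$ and inner product $\ip xy=\tr(xy)$. Its open cone is $\PP$. Thus $V$ consists of the $m\times m$ Hermitian matrices over the reals, complex numbers or quaternions ($\beta=1,2,4$), or of the $3\times3$ Hermitian octonion matrices ($\beta=8$), or else $\PP$ is a Lorentz cone ($m=2$, $\beta$ any positive integer).

The quadratic representation is $P(u)x=2u(ux)-u^{2}x$; for associative matrices it is the product $uxu$. The operator $P(u)$ is self-adjoint, maps $\PC$ into itself without increasing the rank, and satisfies $P(P(u)x)=P(u)P(x)P(u)$. Let $G$ be the identity component of the linear automorphism group of $\PP$, and $K$ the stabiliser of $e$ in $G$. The group $G$ preserves ranks, is closed under adjoints and contains $P(d)$ for $d\in\PP$. For $g\in G$,
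\begin{equation}\label{cov}
 P(gx)=gP(x)g^{*},\qquad (gx)^{-1}=(g^{*})^{-1}x^{-1},\qquad |gx|=|g^{*}x|=|ge|\,|x|.
\end{equation}
For an idempotent $c$ of rank $r$ put $V(c,\lambda)=\{x:cx=\lambda x\}$. Then $P(c)$ is the orthogonal projection onto $V_{1}=V(c,1)$, which is a simple algebra of rank $r$ with the same $\beta$. We write $\PP_{1}$ and $|\cdot|_{1}$ for its cone and determinant, and we invert elements of $\PP_1$ in $V_{1}$. The results of this section also hold in rank one, where the value of $\beta$ is immaterial.

\begin{lem}[Simultaneous diagonalisation]\label{lemdiag}
Let $x,y\in\PC$, $r=\rank x$ and $s=\rank(x+y)$. There are $g\in G$, a Jordan frame $c_{1},\dots,c_{m}$ and numbers $y_{i}\geq0$ such that
$$
 gx=c_{1}+\dots+c_{r},\qquad gy=y_{1}c_{1}+\dots+y_{r}c_{r}+c_{r+1}+\dots+c_{s}.
$$
\end{lem}
\begin{proof}
Choose $d\in\PP$ such that $f=P(d)(x+y)$ is an idempotent. Since $0\leq P(d)x\leq f$, the element $P(d)x$ lies in $V(f,1)$. A frame of $V(f,1)$ that diagonalises it also diagonalises $P(d)y=f-P(d)x$. Complete and reorder this frame, and rescale by $P(d')$ with $d'\in\PP$ diagonal.
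\end{proof}

\begin{lem}[Hua's identity]\label{lemhua}
For $a,b\in\PP$,
\begin{equation}\label{hua}
 (a^{-1}+b^{-1})^{-1}=b-P(b)(a+b)^{-1},\qquad |a|\,|b|\,|a^{-1}+b^{-1}|=|a+b|.
\end{equation}
If $c$ is an idempotent of rank $r\geq 1$, $b_{1}=P(c)b$ and $z>0$, then
\begin{equation}\label{hua2}
 (b^{-1}+c/z)^{-1}=b-P(b)(b_{1}+zc)^{-1},\qquad |b|\,|b^{-1}+c/z|=z^{-r}|b_{1}+zc|_{1}.
\end{equation}
\end{lem}
\begin{proof}
By (\ref{cov}) we may take $b=e$ in (\ref{hua}), which then follows from the spectral theorem. Next put $a=zc+\varepsilon^{-2}(e-c)$ and $d=c+\varepsilon(e-c)$, and let $\varepsilon\to0$. Then $a^{-1}\to c/z$, $P(d)\to P(c)$ and $P(d)a=zc+e-c$. Hence
$$
 (a+b)^{-1}=P(d)\{P(d)(a+b)\}^{-1}\to(b_{1}+zc)^{-1},\qquad
 \frac{|a+b|}{|a|}=\frac{|P(d)(a+b)|}{|P(d)a|}\to\frac{|b_{1}+zc|_{1}}{z^{r}},
$$
and (\ref{hua2}) follows.
\end{proof}

\begin{lem}\label{lempeirce}
Let $c,c'$ be orthogonal idempotents of ranks $r\geq1$ and $j\geq0$. Put $E=V(c,\frac12)\cap V(c',\frac12)$, and $q(\eta)=P(c)\eta^{2}\in\PC_{1}$ for $\eta\in E$. Let $d\eta$ be Euclidean measure on $E$ divided by $(2\pi)^{\dim E/2}$. If $\xi$ is the orthogonal projection of $b\in V$ onto $E$, then
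\begin{equation}\label{peirce}
 P(c)P(b)c'=q(\xi),\qquad P(c'+\eta)c'=c'+\eta+q(\eta),\qquad \tr q(\eta)=\tfrac12\|\eta\|^{2},
\end{equation}
and for $a\in\PP_{1}$,
\begin{equation}\label{gauss}
 \int_{E}e^{-\ip{a}{q(\eta)}-\ip\xi\eta}\,d\eta=|a|_{1}^{-\beta j/2}\,e^{\ip{a^{-1}}{q(\xi)}}.
\end{equation}
\end{lem}
\begin{proof}
With $f=c+c'$ we have $P(c)P(b)c'=P(c)P(P(f)b)c'$. So we may assume that $b=b_{1}+\xi+b'$ with $b_{1}\in V_{1}$ and $b'\in V(c',1)$. Then $P(b)c'=b(\xi+2b')-b^{2}c'$. By the Peirce multiplication rules, the only term with a component in $V_{1}$ is $\xi^{2}$. This proves the first formula. For $b=c'+\eta$ the same expression equals $c'+\eta+\eta^{2}-\eta^{2}c'$, and the second formula follows because $\eta^{2}\in V_{1}+V(c',1)$.

Write $a=\sum_{i\leq r}a_{i}c_{i}$ in a frame of $V_{1}$. The space $E$ is the orthogonal sum of the spaces $V(c_{i},\frac12)\cap V(c',\frac12)$, each of dimension $\beta j$. If $\eta_{i}$ are the components of $\eta$, then $\ip a{q(\eta)}=\ip{a\eta}\eta=\frac12\sum a_{i}\|\eta_{i}\|^{2}$. This gives the trace formula and reduces (\ref{gauss}) to a Gaussian integral.
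\end{proof}

\subsection{Bessel functions and some results on integration}\label{sec22}

We use three standard facts on Laplace transforms of positive measures on a Euclidean space. The first is uniqueness: a measure is determined by its transform on any nonempty open set where this is finite. The second is the continuity theorem. The third is \emph{Landau's theorem}: if the transform agrees on a nonempty open set with a function that is real analytic on a larger convex open set, then it is finite and agrees with that function on the larger set. This follows by applying \citet[Chapter II, Theorem 5b]{w:41} along segments.

Throughout the paper,
$$
 p=\beta n/2,\qquad \Lambda_{m}=\{0,1,\dots,m-1\}\cup(m-1,\infty).
$$
\emph{Gindikin's theorem} \citep[Sections VII.2--3]{fk:94} states that, for real $n$, there is a positive measure $R_{p}$ on $V$ with
$$
 \int e^{-\ip ay}R_{p}(dy)=|a|^{-p},\qquad a\in\PP,
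$$
if and only if $n\in\Lambda_{m}$. We denote its support by $\OO_{n}$. If $n\leq m-1$, then $\OO_{n}=\{y\in\PC:\rank y\leq n\}$. If $n>m-1$, then $\OO_{n}=\PC$ and
\begin{equation}\label{riesz}
 R_{p}(dy)=\frac{|y|^{\beta(n-m+1)/2-1}}{\Gamma_{m}^{\beta}[p]}\,(dy),\qquad y\in\PP,
\end{equation}
where $(dy)$ is Lebesgue measure and $\Gamma_{m}^{\beta}$ is the corresponding gamma function of the cone.

Let $C_{\kappa}$ be the zonal polynomials of $V$, normalised by $\sum_{\kappa\vdash l}C_{\kappa}(A)=(\tr A)^{l}$. They are Jack polynomials of parameter $2/\beta$ in the eigenvalues of $A$. They are nonnegative on $\PC$, and $C_\kappa(A)=0$ if $\kappa$ has more than $\rank A$ parts. Put $[p]_{\kappa}=\prod_{i}(p-(i-1)\beta/2)_{\kappa_{i}}$. For $A\in\PC$ of rank at most $k$, $n>k-1$ and $\zeta\in\mathbb{C}$, define
$$
 \F(p;\zeta A)=\sum_{l=0}^{\infty}\frac{\zeta^{l}}{l!}\sum_{\kappa\vdash l}\frac{C_{\kappa}(A)}{[p]_{\kappa}}.
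$$
Here and below, $\kappa$ has at most $k$ parts. These $[p]_{\kappa}$ are bounded below by a positive constant, so the series converges locally uniformly. If $\rank A\leq1$, its sum is the scalar function $\F(p;\zeta\tr A)$.

\begin{lem}\label{lemlap}
Let $n\in\Lambda_{m}$, $x\in\PC$, $n>\rank x-1$, $a\in\PP$ and $\zeta\in\R$. Then
$$
 \int e^{-\ip ay}\,\F\bigl(p;\zeta P(x^{1/2})y\bigr)R_{p}(dy)=|a|^{-p}e^{\zeta\ip x{a^{-1}}}.
$$
\end{lem}
\begin{proof}
Let $f(y)=C_{\kappa}(P(x^{1/2})y)$. By \citet[Lemma XI.2.3]{fk:94}, for $n>m-1$,
$$
 \int e^{-\ip ay}f(y)R_{p}(dy)=[p]_{\kappa}|a|^{-p}f(a^{-1}).
$$
The left side is $f(-\partial_{a})|a|^{-p}$, which is $|a|^{-p}$ times a polynomial in $p$. So the identity holds for all $n\in\Lambda_{m}$. Now sum over $\kappa$, by monotone convergence if $\zeta\geq0$ and then by dominated convergence if $\zeta<0$.
\end{proof}

We need two facts on the Bessel function $J_{\gamma_{1},\gamma_{2}}$ of Dunkl theory for the root system $B_{k}$, with multiplicity $\gamma_{1}\geq0$ on the short roots and $\gamma_{2}>0$ on the long roots. First, by \citet{bf:97} and \citet[Proposition 4.5]{r:07},
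\begin{equation}\label{dunkl}
 J_{\gamma_{1},\gamma_{2}}(\xi,w)=\sum_{l=0}^{\infty}\sum_{\kappa\vdash l}
 \frac{C_{\kappa}(\xi^{2}/2)\,C_{\kappa}(w^{2}/2)}{l!\,[\gamma_{1}+(k-1)\gamma_{2}+\frac12]_{\kappa}\,C_{\kappa}(1,\dots,1)}.
\end{equation}
Here squares are taken coordinatewise, and $C_{\kappa}$ and $[\,\cdot\,]_{\kappa}$ are formed with $2\gamma_{2}$ in place of $\beta$. Secondly, by \citet{r:99}, for $\xi\in\R^{k}$ and $w\in\mathbb{C}^k$ we have $J_{\gamma_{1},\gamma_{2}}(\xi,w)=\int e^{\sum v_iw_i}\mu_{\xi}(dv)$, where $\mu_{\xi}$ is a probability measure on the convex hull of the signed permutations of $\xi$.

\begin{lem}\label{lemnu}
Let $k\geq1$ and $n\geq k-1+1/\beta$. For each $A\in\PC$ of rank at most $k$ there is a unique probability measure $\nu_{p,A}$ on $\R$ such that
\begin{equation}\label{nu}
 \int e^{2z\tau}\nu_{p,A}(d\tau)=\F(p;z^{2}A),\qquad z\in\mathbb{C}.
\end{equation}
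It is symmetric, is supported in $|\tau|\leq\tr A^{1/2}$, and is weakly continuous in $A$.
\end{lem}
\begin{proof}
Take $\gamma_{2}=\beta/2$ and $\gamma_{1}=p-(k-1)\beta/2-1/2\geq0$. Let $\xi$ consist of the $k$ largest eigenvalues of $A^{1/2}$, and let $w=(2z,\dots,2z)$. Then (\ref{dunkl}) equals $\F(p;z^{2}A)$. So $\nu_{p,A}$ is the image of $\mu_{\xi}$ under $v\mapsto v_{1}+\dots+v_{k}$, which gives the bound on the support. The other assertions follow from (\ref{nu}).
\end{proof}

We also put $\nu_{p,0}=\delta_{0}$ for every $p\geq0$. The next lemma shows that the bound on $n$ cannot be lowered when $k\leq2$. Its first part is classical.

\begin{lem}\label{lemneg}
\begin{enumerate}
\item[(a)] Let $p>0$ and $D\geq1$. There is a random vector $W$ in $\R^{D}$ with $\mathrm{E}\,e^{2\ip vW}=\F(p;\|v\|^{2})$ for all $v\in\R^D$ if and only if $2p\geq D$.
\item[(b)] Let $c$ be an idempotent of rank $r\in\{1,2\}$, and let $r-1<n<r-1+1/\beta$. There is no real random variable $\tau$ with $\mathrm{E}\,e^{2z\tau}=\F(p;z^{2}c)$ for all real $z$.
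\end{enumerate}
\end{lem}
\begin{proof}
(a) If $2p=D$, take $W$ uniform on the unit sphere. If $2p>D$, give it a density proportional to $(1-\|w\|^{2})^{p-D/2-1}$ on the unit ball. Conversely, for a unit vector $v$ we must have $\mathrm{E}\ip vW^{2l}=(\frac12)_{l}/(p)_{l}$. This grows at most polynomially in $l$, so $|\ip vW|\leq1$ almost surely. Hence $\|W\|\leq1$, and $D/(2p)=\mathrm{E}\|W\|^{2}\leq1$.

(b) The case $r=1$ is (a) with $D=1$. Let $r=2$ and $\gamma=p-(\beta+1)/2$. We claim that, as rational functions of $p$,
\begin{equation}\label{rank2}
 \sum_{\kappa\vdash l}\frac{C_{\kappa}(c)}{[p]_{\kappa}}=\frac{4^{l}(\gamma)_{l}}{(p)_{l}(2\gamma)_{l}}.
\end{equation}
It is enough to check this for $\gamma>0$. A rotation through $\pi/4$ interchanges the two classes of mirrors of $B_{2}$, and Dunkl operators do not depend on the lengths of the roots. Therefore
$$
 J_{\gamma,\beta/2}\bigl((1,1),(2z,2z)\bigr)=J_{\beta/2,\gamma}\bigl((\sqrt2,0),(2\sqrt2z,0)\bigr).
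$$
Expand both sides by (\ref{dunkl}). On the right only $\kappa=(l)$ contributes, and for Jack parameter $1/\gamma$ we have $C_{(l)}(1,0)=1$ and $C_{(l)}(1,1)=(2\gamma)_{l}/(\gamma)_{l}$. This proves (\ref{rank2}).

Under the hypothesis of (b), $-\frac12<\gamma<0$. Suppose that $\tau$ exists, and put $U=\tau^{2}/4$. By (\ref{rank2}), $\mathrm{E}\,U^{l}=\psi(l)$ for $l=1,2,\dots$, where
$$
 \psi(\sigma)=\frac{\Gamma(p)\Gamma(2\gamma)}{\Gamma(\frac12)\Gamma(\gamma)}\cdot
 \frac{\Gamma(\sigma+\frac12)\Gamma(\sigma+\gamma)}{\Gamma(\sigma+p)\Gamma(\sigma+2\gamma)}.
$$
On $\re\sigma\geq1$ this function is holomorphic and has at most polynomial growth. Thus $U\leq1$, and $\mathrm{E}\,U^{\sigma}$ is bounded and holomorphic on $\re\sigma>0$. By Carlson's theorem it equals $\psi(\sigma)$. But $\psi$ has a pole at $\sigma=-\gamma>0$, a contradiction.
\end{proof}

\begin{lem}\label{lemdis}
Let $n\in\Lambda_{m}$, and let $F\geq0$ be continuous on $\R^{D}\times\OO_{n}$ with $F(0,y)=1$. Suppose that a positive measure $N$ on $V\times\R^{D}$ satisfies
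$$
 \int e^{-\ip ay+2\ip uw}N(dy,dw)=\int e^{-\ip ay}F(u,y)R_{p}(dy)<\infty
$$
for all $a\in\PP$ and $u\in\R^{D}$. Then $N=R_{p}(dy)\lambda_{y}(dw)$, where $(\lambda_{y})_{y\in\OO_{n}}$ is a weakly continuous family of probability measures with $\int e^{2\ip uw}\lambda_{y}(dw)=F(u,y)$ for all $u$ and $y$.
\end{lem}
\begin{proof}
Taking $u=0$ shows that the first marginal of $N$ is $R_{p}$, so $N$ can be disintegrated over $R_{p}$. By uniqueness, for $y$ outside a null set the asserted transform is correct at all rational $u$. It is then correct at all $u$, by convexity and continuity. These $y$ are dense in $\OO_{n}$, and the continuity theorem extends the family to $\OO_{n}$.
\end{proof}

\section{Generalised Wishart distribution}\label{sec3}

For $n>0$ and $\Sigma,\omega\in\PC$ put
\begin{equation}\label{phi}
 \Phi_{\Sigma,\omega}(b)=\bigl(|b|\,|b^{-1}+\Sigma|\bigr)^{-p}\exp\bigl\{-\ip\omega{(b^{-1}+\Sigma)^{-1}}\bigr\},\qquad b\in\PP.
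\end{equation}
The noncentral Wishart distribution $\mathcal{W}(n,\Sigma,\omega)$ is the law with this Laplace transform, when there is one. Our normal generator is proportional to $e^{-t}$; the generator $e^{-\beta t/2}$ corresponds to the scale $2\Sigma/\beta$.

Consider first the matrix model, with $n$ an integer and $\beta=1,2,4$. Let $r=\rank\Sigma$, write $\Sigma=L^{*}L$ with $L$ of size $r\times m$, and put $\omega=\mu^{*}\Theta^{-1}\mu$. An elliptical matrix has the form $X=\mu+\sqrt T\,\Theta^{1/2}UL$. Here $U$ is uniform on the unit sphere of the $n\times r$ matrices, and $T\geq0$ is independent of $U$. We call the law $\rho$ of $T$ the \emph{radial law}. If $Q_{t}$ is the law of $S=X^{*}\Theta^{-1}X$ when $T=t$, then $S$ has law $\int Q_{t}\,\rho(dt)$. When $\rho$ is the gamma law with shape $rp$ and rate $z$, the matrix $X$ is normal and $S\sim\mathcal{W}(n,\Sigma/z,\omega)$. These properties make sense without $X$.

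\begin{defn}\label{def}
Let $n>0$, $\Sigma,\omega\in\PC$ and $r=\rank\Sigma\geq1$. We say that the \emph{generalised Wishart family with parameters $(n,\Sigma,\omega)$ exists} if there is a weakly continuous family $(Q_{t})_{t\geq0}$ of probability measures on $\PC$ such that
\begin{equation}\label{defeq}
 \int_{0}^{\infty}\!\!\int e^{-\ip bS-zt}\,Q_{t}(dS)\,\frac{t^{rp-1}dt}{\Gamma(rp)}=z^{-rp}\,\Phi_{\Sigma/z,\omega}(b),\qquad b\in\PP,\ z>0.
\end{equation}
For any probability measure $\rho$ on $[0,\infty)$ we then put $\mathcal{GW}(n,\Sigma,\omega,\rho)=\int Q_{t}\,\rho(dt)$.
\end{defn}

By uniqueness of Laplace transforms there is at most one such family. So the definition agrees with the matrix model in the cases just described, and leaves no choice in the others.

\begin{thm}\label{thmex}
Let $n>0$, and let $\omega\in\PC$ have rank $k$. The generalised Wishart family with parameters $(n,\Sigma,\omega)$ exists for every nonzero $\Sigma\in\PC$ if and only if $n\in\Lambda_{m}$ and
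\begin{equation}\label{C2}
 n\geq k-1+1/\beta.
\end{equation}
More precisely, fix $\Sigma$ of rank $r\geq1$, let $s=\rank(\Sigma+\omega)$, and consider the condition
\begin{equation}\label{C1}
 n\in\{s-r,\dots,s-1\}\cup(s-1,\infty).
\end{equation}
\begin{enumerate}
\item[(i)] If (\ref{C2}) and (\ref{C1}) hold, the family exists.
\item[(ii)] If the family exists, then (\ref{C1}) holds and $n>k-1$.
\item[(iii)] If the family exists, and $n$ is an integer or $k<s$ or $r\leq2$, then (\ref{C2}) holds.
\end{enumerate}
\end{thm}

\begin{proof}
The first assertion follows from (i)--(iii). For necessity, take $\Sigma=e$ in (ii) and $\Sigma$ of rank one in (iii). For sufficiency, either $n>m-1\geq s-1$, or $n$ is an integer with $n\geq k\geq s-r$. In both cases (\ref{C1}) holds.

\emph{Reduction.} By (\ref{cov}), $\Phi_{g\Sigma,g\omega}(b)=\Phi_{\Sigma,\omega}(g^{*}b)$, so existence is invariant under $G$. By Lemma \ref{lemdiag} we may assume that
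$$
 \Sigma=c,\qquad \omega=\omega_{1}+c',
$$
where $c,c'$ are orthogonal idempotents of ranks $r$ and $j=s-r$, and $\omega_{1}\in\PC_{1}$ has rank $k'=k-j\leq r$. Put $n'=n-j$ and $p'=\beta n'/2$. Then (\ref{C1}) says that $n'\in\Lambda_{r}$, and (\ref{C2}) says that $n'\geq k'-1+1/\beta$.

We use the notation of Lemma \ref{lempeirce}, with $b_{1}=P(c)b$ and $a=b_{1}+zc$. We have $P(c)P(b)\omega=P(b_{1})\omega_{1}+q(\xi)$ and $b_{1}-P(b_{1})a^{-1}=zc-z^{2}a^{-1}$. So (\ref{hua2}) gives
$$
 \ip\omega{(b^{-1}+c/z)^{-1}}=z\tr\omega_{1}-z^{2}\ip{\omega_{1}}{a^{-1}}+\ip{c'}b-\ip{q(\xi)}{a^{-1}}.
$$
Together with the determinant formula in (\ref{hua2}) and with (\ref{gauss}), this yields
\begin{equation}\label{fact}
 z^{-rp}\Phi_{c/z,\omega}(b)=\Psi(a,z)\,e^{-z\tr\omega_{1}-\ip{c'}b}\int_{E}e^{-\ip a{q(\eta)}-\ip\xi\eta}d\eta,
\end{equation}
where
$$
 \Psi(a,z)=|a|_{1}^{-p'}\exp\{z^{2}\ip{\omega_{1}}{a^{-1}}\}.
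$$
Both directions of the proof pass through a positive measure $N$ on $V_{1}\times\R$ such that
\begin{equation}\label{N}
 \int e^{-\ip ay+2z\tau}N(dy,d\tau)=\Psi(a,z),\qquad a\in\PP_{1},\ z\in\R.
\end{equation}

\emph{Proof of (i).} Let $R_{p'}$ be the Riesz measure of $V_{1}$, and put $A(y)=P(\omega_{1}^{1/2})y$. By Lemmas \ref{lemlap} and \ref{lemnu}, the measure $N=R_{p'}(dy)\,\nu_{p',A(y)}(d\tau)$ satisfies (\ref{N}). Let $M$ be the image of $N\otimes d\eta$ under
\begin{equation}\label{constr}
 S=y+q(\eta)+\eta+c',\qquad t=\tr\{y+q(\eta)+\omega_{1}\}-2\tau .
\end{equation}
By (\ref{peirce}), $S=y+P(c'+\eta)c'\in\PC$. Moreover,
$$
 \ip bS+zt=\ip a{y+q(\eta)}-2z\tau+\ip\xi\eta+\ip{c'}b+z\tr\omega_{1},
$$
so (\ref{fact}) and (\ref{N}) give
\begin{equation}\label{M}
 \int e^{-\ip bS-zt}M(dS,dt)=z^{-rp}\Phi_{c/z,\omega}(b),\qquad b\in\PP,\ z>0.
\end{equation}
Letting $b=\varepsilon e\downarrow0$, we see that the $t$-marginal of $M$ has transform $z^{-rp}$. It is therefore $t^{rp-1}dt/\Gamma(rp)$ on $(0,\infty)$. Disintegration of $M$ gives probability measures $Q_{t}$ on $\PC$, defined for almost every $t$, that satisfy (\ref{defeq}).

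It remains to choose them continuously. By Lemma \ref{lemnu}, $|\tau|\leq C(\tr y)^{1/2}$ for a constant $C$. Hence $\tr S\leq2t+C'$ holds $M$-almost everywhere, for a constant $C'$. For fixed $z$, (\ref{M}) therefore extends analytically to a neighbourhood of $b=0$. By (\ref{hua2}),
$$
 \Phi_{c/z,\omega}(b)=|c+b_{1}/z|_{1}^{-p}\exp\bigl\{-\ip\omega b+z^{-1}\ip{P(b)\omega}{(c+b_{1}/z)^{-1}}\bigr\},
$$
and each Taylor coefficient of this function at $b=0$ is a polynomial in $1/z$. Inverting the transform in $z$, we find that for $t$ outside a null set every moment of $Q_{t}$ is a polynomial in $t$, and $Q_{t}$ is carried by the compact set $\{S\in\PC:\tr S\leq2t+C'\}$. On a compact set, convergence of moments implies weak convergence. So the family extends to a weakly continuous family on $[0,\infty)$.

\emph{Proof of (ii).} Suppose that the family exists. Then $M=Q_{t}(dS)\,t^{rp-1}dt/\Gamma(rp)$ satisfies (\ref{M}). Let $S_{1}$ and $\eta$ be the components of $S$ in $V_{1}$ and $E$, and put $M^{\circ}=e^{j-\ip{e-c}S}M$. Fix $b_{1}\in\PP_{1}$ and $z>0$. For small $\xi\in E$, the element $b=b_{1}+\xi+e-c$ lies in $\PP$, and (\ref{fact}) gives
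$$
 \int e^{-\ip{b_{1}}{S_{1}}-zt-\ip\xi\eta}\,dM^{\circ}=\Psi(a,z)\,e^{-z\tr\omega_{1}}\int_{E}e^{-\ip a{q(\eta)}-\ip\xi\eta}d\eta .
$$
By uniqueness of the transform in $\xi$, we may replace $e^{-\ip\xi\eta}$ on both sides by any nonnegative Borel function of $\eta$. We choose $\mathbf{1}_{E_{0}}(\eta)\exp\{\ip a{q(\eta)}+z\tr\omega_{1}\}$, where $E_{0}\subset E$ is a fixed set of $d\eta$-measure one. Let $N$ be the image of $\mathbf{1}_{E_{0}}(\eta)M^{\circ}$ under
$$
 y=S_{1}-q(\eta),\qquad 2\tau=\tr(S_{1}+\omega_{1})-t .
$$
Then $N$ is a positive measure that does not depend on $b_1$ or $z$, and the identity just obtained is (\ref{N}) on the open set $\{z>0,\ a-zc\in\PP_{1}\}$. Since $\Psi$ is real analytic on $\PP_{1}\times\R$, Landau's theorem gives (\ref{N}) in full.

Now put $z=0$ in (\ref{N}). By Gindikin's theorem $n'\in\Lambda_{r}$, which is (\ref{C1}), and the $y$-marginal of $N$ is $R_{p'}$. If $n'>r-1$, then $n'>k'-1$, as required. Otherwise $n'$ is an integer, and $y$ lies $N$-almost everywhere in the closed set $\{y\in\PC_1:\rank y\leq n'\}$. Under the probability measure $\Psi(zc,z)^{-1}e^{-z\tr y+2z\tau}N$, the Laplace transform of $y$ is
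$$
 \frac{\Psi(b_{1}+zc,z)}{\Psi(zc,z)}\longrightarrow e^{-\ip{\omega_{1}}{b_{1}}}\qquad(z\to\infty).
$$
So $y$ converges in law to $\omega_{1}$, and $k'\leq n'$. In both cases $n>k-1$.

\emph{Proof of (iii).} Suppose that the family exists and (\ref{C2}) fails. By (ii), $k'-1<n'<k'-1+1/\beta\leq k'$. Thus $n$ is not an integer, so $n'>r-1$. This forces $k'=r$, that is, $k=s$. By (\ref{N}) and Lemma \ref{lemlap}, we may apply Lemma \ref{lemdis} in $V_{1}$ with $F(z,y)=\F(p';z^{2}P(\omega_{1}^{1/2})y)$. At $y=\omega_{1}^{-1}$ it gives a probability measure on $\R$ with transform $\F(p';z^{2}c)$. By Lemma \ref{lemneg}(b), $r\geq3$. So none of the three alternatives in (iii) holds.
\end{proof}

For the normal generator and nonsingular $\Sigma$, the necessary conditions of \citet[Theorem 4.10]{m:19} are $n\in\Lambda_{m}$, together with $k\leq n$ when $n\leq m-2$. In the real case the normal law exists at $n=m-1$, $k=m$ \citep{lm:11,gmm:18}. By (ii), the generalised family does not.

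We turn to the density. We absorb the normalising constant into the generator. A \emph{generator} is thus a Borel function $h\geq0$, zero on the negative axis, for which
$$
 \rho_{h}(dt)=\frac{\pi^{mp}}{\Gamma(mp)}\,t^{mp-1}h(t)\,dt
$$
is a probability measure. In the matrix model with nonsingular $\Sigma$, this is the radial law that corresponds to $h$.

\begin{thm}\label{thmden}
Let $\Sigma\in\PP$, let $\omega\in\PC$ have rank $k$, and let $n$ satisfy (\ref{main}). For $S\in\PC$ put
$$
 v(S)=\ip{\Sigma^{-1}}{S+\omega},\qquad A(S)=P(x^{1/2})S,\quad\text{where } x=P(\Sigma^{-1})\omega .
$$
For every generator $h$, the distribution $\mathcal{GW}(n,\Sigma,\omega,\rho_{h})$ has the density
\begin{equation}\label{dens}
 f_{h}(S)=\frac{\pi^{mp}}{|\Sigma|^{p}}\int h\bigl(v(S)-2\tau\bigr)\,\nu_{p,A(S)}(d\tau)
\end{equation}
with respect to $R_{p}$.
\end{thm}
\begin{proof}
Let $M$ be the image of $|\Sigma|^{-p}R_{p}(dS)\nu_{p,A(S)}(d\tau)$ under $(S,\tau)\mapsto(S,t)$ with $t=v(S)-2\tau$. Put $a=b+z\Sigma^{-1}$. By Lemmas \ref{lemlap} and \ref{lemnu},
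$$
 \int e^{-\ip bS-zt}dM=\bigl(|\Sigma|\,|a|\bigr)^{-p}\exp\bigl\{-z\ip{\Sigma^{-1}}\omega+z^{2}\ip x{a^{-1}}\bigr\}.
$$
By (\ref{hua}), $(b^{-1}+\Sigma/z)^{-1}=z\Sigma^{-1}-z^{2}P(\Sigma^{-1})a^{-1}$ and $|b|\,|b^{-1}+\Sigma/z|=z^{-m}|\Sigma|\,|a|$. So the last display equals $z^{-mp}\Phi_{\Sigma/z,\omega}(b)$. By Theorem \ref{thmex} and uniqueness, $M=Q_{t}(dS)\,t^{mp-1}dt/\Gamma(mp)$. Multiply by $\pi^{mp}h(t)$ and integrate out $t$.
\end{proof}

For integer $n\geq m$ and $\beta=1,2,4$, the integral in (\ref{dens}) is the average over the Stiefel manifold that \citet{dggj:10} expand in series. In the remaining cases $\nu_{p,A}$ takes the place of that average.

\begin{cor}\label{corser}
In Theorem \ref{thmden} let $n>m-1$ and $S\in\PP$. Suppose that $h$ equals its Taylor series at $v(S)$ on an interval about $v(S)$ of radius greater than $2\tr A(S)^{1/2}$. Then the Lebesgue density given by (\ref{riesz}) and (\ref{dens}) takes at $S$ the value
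\begin{equation}\label{series}
 \frac{\pi^{\beta mn/2}\,|S|^{\beta(n-m+1)/2-1}}{\Gamma_{m}^{\beta}[\beta n/2]\,|\Sigma|^{\beta n/2}}
 \sum_{l=0}^{\infty}\frac{h^{(2l)}(v(S))}{l!}\sum_{\kappa\vdash l}\frac{C_{\kappa}(A(S))}{[\beta n/2]_{\kappa}}.
\end{equation}
\end{cor}
\begin{proof}
The Taylor series of $h(v(S)-2\tau)$ converges uniformly on the support of $\nu_{p,A(S)}$. By (\ref{nu}), the odd moments of this measure vanish, and the mean of $(2\tau)^{2l}/(2l)!$ is $\sum_{\kappa\vdash l}C_{\kappa}(A(S))/(l!\,[p]_{\kappa})$.
\end{proof}

In matrix notation, with $\Omega=\Sigma^{-1}\omega$, we have $v(S)=\tr(\Sigma^{-1}S+\Omega)$, and $A(S)$ has the eigenvalues of $\Omega\Sigma^{-1}S$. So (\ref{series}) is the series of \citet[Theorem 3.1]{dggj:10}. In particular, for generators that are restrictions of entire functions and $n\geq3$, their series is a probability density on the exceptional cone, although it is not the density of $X^{*}\Theta^{-1}X$. Some assumption on $h$ is needed in (\ref{series}). If $h$ is a multiple of the indicator of $[0,1]$ and $\tr\Omega>1$, the series vanishes identically, while (\ref{dens}) remains valid.

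\section{Left-spherical laws and the octonion case}\label{sec4}

In the matrix model, let $X=\mu+Z$, where the law of $Z$ is only assumed to be invariant under left multiplication by unitary matrices. Its density, if any, is then an arbitrary function of $Z^{*}Z$. The conditional law of $X^{*}X$ given $Z^{*}Z=y$ depends only on $n$, $\omega=\mu^{*}\mu$ and $y$. We construct this conditional law on every cone, characterising it again by the normal case. The following bound replaces the matrix model.

\begin{lem}\label{lemrank}
Let $x,y\in\PC$ with $\rank x\leq1$. The quadratic form $B_{x,y}(u)=\ip{P(u)x}y$ on $V$ is positive semidefinite, and its rank is at most $1+(m-1)\beta$. If $\rank y\leq1$, its rank is at most $\beta$.
\end{lem}
\begin{proof}
Let $x\neq0$. By (\ref{cov}), $B_{gx,gy}(u)=B_{x,y}(g^{*}u)$. By Lemma \ref{lemdiag} we may therefore take $x=c_{1}$ and $y=\sum y_{i}c_{i}$ with $y_{i}\geq0$. Let $u_{1i}$ be the component of $u$ in $V(c_{1},\frac12)\cap V(c_{i},\frac12)$, a space of dimension $\beta$. By (\ref{peirce}) and $P(c_1)P(u)c_1=P(P(c_1)u)c_1$,
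$$
 B_{x,y}(u)=y_{1}\ip u{c_{1}}^{2}+\tfrac12\sum_{i=2}^{m}y_{i}\|u_{1i}\|^{2}.
$$
Both bounds follow.
\end{proof}

\begin{thm}\label{thmls}
Let $\omega\in\PC$ have rank $k\geq1$, and suppose that
\begin{equation}\label{C3}
 n\text{ is an integer with }n\geq k,\qquad\text{or}\qquad n\geq m+k-2+1/\beta .
\end{equation}
There is a unique weakly continuous family $(Q_{\omega,y})_{y\in\OO_{n}}$ of probability measures on $\PC$ such that
\begin{equation}\label{lsdef}
 \iint e^{-\ip bS}\,Q_{\omega,y}(dS)\,\mathcal{W}(n,\Sigma,0)(dy)=\Phi_{\Sigma,\omega}(b),\qquad b,\Sigma\in\PP.
\end{equation}
Each $Q_{\omega,y}$ has compact support. If $H\geq0$ is a Borel function with $\int H\,dR_{p}=1$, the distribution $\int Q_{\omega,y}\,H(y)R_{p}(dy)$ has the density $S\mapsto\int H\,dQ_{\omega,S}$ with respect to $R_{p}$.

Conversely, let $0<n\in\Lambda_{m}$, and suppose that $n$ is an integer or that $k=1$. Then (\ref{C3}) is necessary for such a family to exist.
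\end{thm}
\begin{proof}
Condition (\ref{C3}) implies (\ref{main}). We first construct a positive measure $N$ on $V\times V$ such that
\begin{equation}\label{NN}
 \int e^{-\ip ay+2\ip uw}N(dy,dw)=|a|^{-p}\exp\ip{P(u)\omega}{a^{-1}},\qquad a\in\PP,\ u\in V.
\end{equation}
Consider the special case in which $\rank\omega\leq1$, and $n=1$ or $n\geq m-1+1/\beta$. By Lemma \ref{lemrank}, the form $B_{\omega,y}$ has rank at most $2p$ for every $y\in\OO_{n}$. By Lemma \ref{lemneg}(a), there are probability measures $\lambda_{y}$ on $V$ with
$$
 \int e^{2\ip uw}\lambda_{y}(dw)=\F(p;B_{\omega,y}(u)),
$$
and they depend continuously on $y$. The element $x=P(u)\omega$ has rank at most one, so the right side equals $\F(p;P(x^{1/2})y)$. By Lemma \ref{lemlap}, $N=R_{p}(dy)\lambda_{y}(dw)$ satisfies (\ref{NN}).

Convolution of measures satisfying (\ref{NN}) adds their parameters $(n,\omega)$, as it does for ordinary Wishart laws. Write $\omega=\omega_{1}+\dots+\omega_{k}$ with each $\omega_{i}$ of rank one. If $n\geq k$ is an integer, convolve the measures for $(1,\omega_{1}),\dots,(1,\omega_{k})$ and $n-k$ copies of the measure for $(1,0)$. In the other case of (\ref{C3}), convolve those for $(1,\omega_{1}),\dots,(1,\omega_{k-1})$ and $(n-k+1,\omega_{k})$. This proves (\ref{NN}) in general.

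By Lemma \ref{lemlap}, we can apply Lemma \ref{lemdis} with $F(u,y)=\F(p;P(x^{1/2})y)$ and $x=P(u)\omega$. Thus $N=R_{p}(dy)\lambda_{y}(dw)$, with $\lambda_{y}$ weakly continuous on $\OO_{n}$. By Lemma \ref{lemnu},
$$
 F(u,y)\leq\exp\bigl\{2(m\ip{P(u)\omega}y)^{1/2}\bigr\}\leq e^{C\|u\|},
$$
where $C$ depends on $\omega$ and $y$. Hence $\lambda_{y}$ has compact support. Let $Q_{\omega,y}$ be its image under $w\mapsto S=\omega+2w+y$, and put $\Pi=R_{p}(dy)Q_{\omega,y}(dS)$. By (\ref{NN}) at $(a+b,-b)$ and (\ref{hua}),
\begin{equation}\label{Pi}
 \int e^{-\ip ay-\ip bS}\,d\Pi=|a+b|^{-p}\exp\bigl\{-\ip\omega{(a^{-1}+b^{-1})^{-1}}\bigr\},\qquad a,b\in\PP.
\end{equation}
The right side is symmetric in $a$ and $b$, so $\Pi$ is symmetric in $y$ and $S$. Therefore $Q_{\omega,y}$ is carried by $\OO_{n}\subset\PC$ for almost every $y$, and by continuity for every $y\in\OO_{n}$. The symmetry of $\Pi$ also gives the stated density. Since $\mathcal{W}(n,\Sigma,0)=|\Sigma|^{-p}e^{-\ip{\Sigma^{-1}}y}R_{p}(dy)$, equation (\ref{Pi}) with $a=\Sigma^{-1}$ is equivalent to (\ref{lsdef}). As (\ref{Pi}) determines $\Pi$, the continuous family is unique.

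For the converse, a family satisfying (\ref{lsdef}) gives a symmetric measure $\Pi$ satisfying (\ref{Pi}). So $\mathcal{W}(n,\Sigma,\omega)$ is carried by $\OO_{n}$, and letting $\Sigma\to0$ shows that $\omega\in\OO_{n}$. For integer $n$ this means $k\leq n$.

Finally, let $k=1$ and let $n$ be a noninteger, so that $n>m-1$. The image $N$ of $\Pi$ under $w=(S-\omega-y)/2$ satisfies (\ref{NN}) on an open set, and hence everywhere by Landau's theorem. By Lemmas \ref{lemlap} and \ref{lemdis}, $\F(p;B_{\omega,e}(u))$ is the transform of a probability measure. The form $B_{\omega,e}(u)=\ip{\omega u}u$ has rank $1+(m-1)\beta$. Lemma \ref{lemneg}(a) gives $2p\geq1+(m-1)\beta$, which is (\ref{C3}).
\end{proof}

For $k=1$ and $m-1<n<m-1+1/\beta$, then, the elliptical family exists and the left-spherical one does not. For integer $n$, both exist for all scale parameters exactly when $k\leq n$, on the exceptional cone just as in the matrix model.

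Put $Q_{0,y}=\delta_{y}$, and consider the Bessel functions $\varphi_{x}(S)=\F(p;-P(S^{1/2})x)$ of index $p$.

\begin{cor}\label{corprod}
Let $n\geq m$ be an integer, or let $n\geq2m-2+1/\beta$. Then
$$
 \varphi_{x}(\omega)\,\varphi_{x}(y)=\int\varphi_{x}(S)\,Q_{\omega,y}(dS),\qquad x,y,\omega\in\PC.
$$
On the exceptional cone this holds for $p\in\{12,16\}\cup[33/2,\infty)$.
\end{cor}
\begin{proof}
By Lemma \ref{lemnu}, $|\varphi_{x}|\leq1$. Let $\Sigma\in\PP$ and $S\sim\mathcal{W}(n,\Sigma,\omega)$. By Lemma \ref{lemlap},
$$
 \int e^{-\ip ax}\,\mathrm{E}\,\varphi_{x}(S)\,R_{p}(dx)=|a|^{-p}\Phi_{\Sigma,\omega}(a^{-1})=|a+\Sigma|^{-p}e^{-\ip\omega{(a+\Sigma)^{-1}}}.
$$
The same lemma and uniqueness now give $\mathrm{E}\,\varphi_{x}(S)=e^{-\ip\Sigma x}\varphi_{x}(\omega)$. Apply this with noncentralities $\omega$ and $0$, and use (\ref{lsdef}). It follows that the two sides of the asserted formula, as functions of $y$, have the same integral against $\mathcal{W}(n,\Sigma,0)$ for every $\Sigma\in\PP$. They are bounded and continuous, so they coincide.
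\end{proof}

For real, complex and quaternion matrices this formula was found by \citet{r:07}, for integer $n\geq m$ and real $n\geq2m-1$; see also \citet{dd:12} for a probabilistic proof in the matrix model. The positivity involved is the complete monotonicity of $(|a||b||d||a^{-1}+b^{-1}+d^{-1}|)^{-p}$ on $\PP^{3}$. For very large $p$ it can also be approached through the general theorem of \citet{wei:26} on hyperbolic polynomials. The threshold there is $4096D^{2}$ in $D$ variables, and $D=81$ for the exceptional cone.

\section{Eigenvalue densities}\label{sec5}

Theorem \ref{thmden} also removes the assumptions of an analytic generator and an integer $n$ from the joint density of the eigenvalues. Fix a Jordan frame $c_{1},\dots,c_{m}$, and let $dg$ be the normalised Haar measure of $K$.

\begin{cor}\label{coreig}
Under the assumptions of Theorem \ref{thmden}, let $n>m-1$ and $S\sim\mathcal{GW}(n,\Sigma,\omega,\rho_{h})$. The eigenvalues $\lambda_{1}>\dots>\lambda_{m}>0$ of $S$ have the joint density
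$$
 \prod_{i=1}^{m}\frac{\Gamma(\beta/2)\,\lambda_{i}^{\beta(n-m+1)/2-1}}{\Gamma(i\beta/2)\,\Gamma(\beta(n-i+1)/2)}\;
 \prod_{i<j}(\lambda_{i}-\lambda_{j})^{\beta}\int_{K}f_{h}\Bigl(g\sum_{i=1}^{m}\lambda_{i}c_{i}\Bigr)dg .
$$
\end{cor}
\begin{proof}
In the coordinates $S=g\sum\lambda_{i}c_{i}$, Lebesgue measure is a constant multiple of $\prod_{i<j}(\lambda_{i}-\lambda_{j})^{\beta}d\lambda\,dg$ \citep[Theorem VI.2.3]{fk:94}. Now use (\ref{riesz}) and (\ref{dens}). The constant is fixed by $\int e^{-\tr S}R_{p}(dS)=1$ and the Laguerre form of Selberg's integral.
\end{proof}

For analytic generators and integer $n\geq m$, this density was expanded in invariant polynomials by \citet[Theorem 4.1]{dggj:10}.

\section*{Conclusions}

The noncentral generalised Wishart distribution can be constructed from the Jordan algebra alone, without a matrix $X$ and without any smoothness of the generator. It exists for all scale parameters exactly in the range (\ref{main}). For $3\times3$ octonion matrices and a noncentrality of full rank, this range is $n\geq17/8$.

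Two questions are not settled here. For a single fixed $\Sigma$ of rank at least three with $\rank(\Sigma+\omega)=\rank\omega=k$, Theorem \ref{thmex} does not decide the interval $k-1<n<k-1+1/\beta$; it decides every other triple $(n,\Sigma,\omega)$. For left-spherical laws with $k\geq2$ and noninteger $n$, condition (\ref{C3}) is only shown to be sufficient.

\begin{thebibliography}{99}

\bibitem[Baker and Forrester(1997)]{bf:97}
Baker, T. H. and Forrester, P. J. (1997). The Calogero--Sutherland model and generalized classical polynomials. \emph{Comm. Math. Phys.} 188, 175--216.

\bibitem[Cacoullos and Koutras(1984)]{ck:84}
Cacoullos, T. and Koutras, M. (1984). Quadratic forms in spherical random variables: generalized noncentral $\chi^{2}$ distribution. \emph{Naval Res. Logist. Quart.} 31, 447--461.

\bibitem[Deleaval and Demni(2012)]{dd:12}
Deleaval, L. and Demni, N. (2012). A probabilistic proof of product formulas for spherical Bessel functions and their matrix analogues. arXiv:1202.5165.

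\bibitem[D\'{\i}az-Garc\'{\i}a and Guti\'errez J\'aimez(2006)]{dggj:06}
D\'{\i}az-Garc\'{\i}a, J. A. and Guti\'errez J\'aimez, R. (2006). Wishart and pseudo-Wishart distributions under elliptical laws and related distributions in the shape theory context. \emph{J. Statist. Plann. Inference} 136, 4176--4193.

\bibitem[D\'{\i}az-Garc\'{\i}a and Guti\'errez J\'aimez(2010)]{dggj:10}
D\'{\i}az-Garc\'{\i}a, J. A. and Guti\'errez J\'aimez, R. (2010). On Wishart distribution. arXiv preprint, October 2010.

\bibitem[Faraut and Kor\'anyi(1994)]{fk:94}
Faraut, J. and Kor\'anyi, A. (1994). \emph{Analysis on Symmetric Cones}. Clarendon Press, Oxford.

\bibitem[Forrester(2017)]{f:17}
Forrester, P. J. (2017). Octonions in random matrix theory. \emph{Proc. R. Soc. A} 473. arXiv:1610.08081.

\bibitem[Gindikin(1975)]{g:75}
Gindikin, S. G. (1975). Invariant generalized functions in homogeneous domains. \emph{Funct. Anal. Appl.} 9, 50--52.

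\bibitem[Graczyk et~al.(2018)]{gmm:18}
Graczyk, P., Ma{\l}ecki, J. and Mayerhofer, E. (2018). A characterization of Wishart processes and Wishart distributions. \emph{Stochastic Process. Appl.} 128. arXiv:1607.00206.

\bibitem[Letac and Massam(2011)]{lm:11}
Letac, G. and Massam, H. (2011). Existence and non-existence of the non-central Wishart distributions. arXiv:1108.2849.

\bibitem[Mayerhofer(2019)]{m:19}
Mayerhofer, E. (2019). On Wishart and noncentral Wishart distributions on symmetric cones. \emph{Trans. Amer. Math. Soc.} 371. arXiv:1709.08045.

\bibitem[R\"osler(1999)]{r:99}
R\"osler, M. (1999). Positivity of Dunkl's intertwining operator. \emph{Duke Math. J.} 98, 445--463.

\bibitem[R\"osler(2003)]{r:03}
R\"osler, M. (2003). A positive radial product formula for the Dunkl kernel. \emph{Trans. Amer. Math. Soc.} 355, 2413--2438.

\bibitem[R\"osler(2007)]{r:07}
R\"osler, M. (2007). Bessel convolutions on matrix cones. \emph{Compos. Math.} 143, 749--779.

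\bibitem[Teng et~al.(1989)]{tfd:89}
Teng, C., Fang, H. and Deng, W. (1989). The generalized noncentral Wishart distribution. \emph{J. Math. Res. Exposition} 9, 479--488.

\bibitem[Wei(2026)]{wei:26}
Wei, D. (2026). Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity. arXiv:2609.31592.

\bibitem[Widder(1941)]{w:41}
Widder, D. V. (1941). \emph{The Laplace Transform}. Princeton University Press, Princeton.

\end{thebibliography}

\end{document}
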